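\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{THEO}{Theorem}

\begin{document}

\title{Decoding Sparsely Encoded Measurements\\ via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse encoding matrices make compressive sensing (CS) fast, but each of their
measurements sees only a small part of the signal. Baron, Sarvotham, and
Baraniuk showed that $O(K\log(N))$ such measurements nonetheless suffice to
approximate every coefficient of a length-$N$ mixture Gaussian signal that is
dominated by about $K$ large coefficients. Their proof combines five
probabilistic estimates for the signal with a median-of-means theorem for sparse
projections. We give a short, self-contained proof in which each coefficient is
decoded by a plain average. The argument applies Markov's inequality to one
statistic of the signal and a Chernoff bound to the rows of the matrix. It
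yields the full theorem, for every signal length and with an explicit constant.
\end{abstract}

\section{Introduction}

A signed sum of a few coefficients of a signal is a noisy observation of each
coefficient that it contains. When the signs are random, the noise is centered,
and the obvious way to suppress it is to average. This paper shows that averaging
is enough to establish the recovery guarantee behind the Bayesian compressive
sensing framework of Baron et al.~\cite{BSB}.

\subsection{Compressive sensing with sparse matrices}

{\bf Sparse encoding}:\
In {\em compressive sensing} (CS)~\cite{CRT,Donoho}, a signal $x\in\mathbb{R}^N$
is estimated from $M$ measurements $y=\Phi x$. Baron et al.\ draw $x$ from a
two-state mixture Gaussian prior and use a sparse $\Phi$ with entries in
$\{0,1,-1\}$, modeled on {\em low density parity check} (LDPC) codes. Their main
theorem~\cite[Theorem~1]{BSB} states how many rows suffice to decode $x$ with
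small $\ell_\infty$ error.

{\bf Decoding via medians}:\
The only earlier proof that we know of is the original one. It invokes a theorem
of Wang et al.~\cite{WGR}, who split the rows into blocks, form an estimate from
each block, and take a median. That theorem needs the ratio
$\|x\|_\infty/\|x\|_2$ to be small, and its error is proportional to $\|x\|_2$.
Five preparatory estimates are therefore made in~\cite{BSB}: a lower and an upper
bound on $\|x\|_2$, a bound on the number of large coefficients, and separate
$\ell_\infty$ bounds for the large and the small coefficients.

\subsection{Related techniques}

Reading a sign-corrected measurement as an estimate of one coefficient is the
idea behind the Count-Sketch of Charikar et al.~\cite{CCF}, whose analysis was
sharpened by Minton and Price~\cite{MP}; both papers decode by medians. The
average that we use is the familiar correlation of $y$ with a column of $\Phi$.
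Schnass and Vandergheynst~\cite{SV} analyze such correlations by concentration
over random signs.

Several of our steps also have precedents. Ailon and Chazelle~\cite{AC} study a
sparse projection through the energy that each row picks up.
Matou\v{s}ek~\cite{Matousek} shows that such a projection has sub-Gaussian tails
over a limited range when $\|x\|_\infty/\|x\|_2$ is small. Li and Zhang~\cite{LZ}
apply Jensen's inequality to the row energy and factor an error probability over
the rows, for a different decoder and Gaussian non-zero entries.

\subsection{Contributions}

{\bf One statistic of the signal}:\
The analyses in~\cite{WGR,AC,Matousek} control a sparse row through norms of $x$.
Our observation is that a prior makes this detour unnecessary. The quantity that
a Chernoff bound needs is an exponential moment of the energy in one row. Its
expectation over the prior is a product of $L$ identical factors, where $L$ is
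the row weight, and so Markov's inequality controls it at once.

{\bf Decoding by averaging}:\
Once this moment is bounded, no blocks or medians are needed, and neither is the
theorem of Wang et al. The proof uses only the inequalities of Markov and Jensen,
the union bound, and elementary calculus. The estimates in~\cite{BSB} are
asymptotic in $N$, whereas ours hold for all $N$ and all $1\le K\le N$.

Sections~\ref{sec:model} and~\ref{sec:encoding} fix the signal and the matrix and
state the theorem. Section~\ref{sec:decoding} gives the decoder,
Section~\ref{sec:variations} treats other measurement models, and
Section~\ref{sec:discussion} comments on the scope of the result. Complete proofs
are in the Appendix.

\section{Mixture Gaussian signal model}
\label{sec:model}

We use the prior of~\cite{BSB}. Let $1\le K\le N$ and $0\le\sigma_0<\sigma_1$,
and call $S=K/N$ the {\em sparsity rate}. The coefficients $x_1,\ldots,x_N$ of a
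{\em two-state mixture Gaussian signal} are independent. Each is drawn from
$\mathcal{N}(0,\sigma_1^2)$ with probability $S$, and from
$\mathcal{N}(0,\sigma_0^2)$ otherwise. In units of $\sigma_1^2$, the variance of
a coefficient is
\[
v=S+(1-S)\left(\frac{\sigma_0}{\sigma_1}\right)^2 .
\]
For a set $T$ of indices we write $\|x_T\|^2=\sum_{k\in T}x_k^2$.

\section{Sparse encoding}
\label{sec:encoding}

{\bf Encoding matrix}:\
A {\em CS-LDPC matrix with constant row weight} $L\in\{1,\ldots,N\}$ is drawn
uniformly, and independently of $x$, from the matrices in
$\{0,1,-1\}^{M\times N}$ with exactly $L$ non-zeros per row. Thus the rows are
independent, the support $T_j$ of row $j$ is a uniform $L$-subset of
$\{1,\ldots,N\}$, and the non-zero entries are independent uniform signs.

{\bf Information content of the measurements}:\
Our main result is \cite[Theorem~1]{BSB} with its order term made explicit.

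\begin{THEO}\label{th:main}
Let $\eta,\gamma,\mu>0$. Suppose that a two-state mixture Gaussian signal $x$ is
encoded by a CS-LDPC matrix $\Phi$ with constant row weight
$L=\eta\ln(SN^{1+\gamma})/S$ and with
\begin{equation}\label{eq:M}
M\ \ge\ 8\,\frac{(1+2\eta^{-1})(1+\gamma)}{\mu^2}
\left[K+(N-K)\left(\frac{\sigma_0}{\sigma_1}\right)^2\right]\ln(N)
\end{equation}
rows. Given $\Phi$ and $y=\Phi x$, the decoder of Section~\ref{sec:decoding}
returns $\widehat{x}$ such that $\|x-\widehat{x}\|_\infty<\mu\sigma_1$ with
probability at least $1-2N^{-\gamma}$.
\end{THEO}

The probability is over $x$ and $\Phi$. The bracket in~\cite{BSB} begins with
$2K$ and is therefore larger than ours, so the original statement follows with
implied constant $8$. For fixed $\eta,\gamma,\mu$ and
$(\sigma_0/\sigma_1)^2=O(S)$, the right side of (\ref{eq:M}) is $O(K\log(N))$.

\section{Decoding by averaging}
\label{sec:decoding}

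\subsection{Decoding algorithm}

If row $j$ contains coefficient $i$, then correcting the sign of $y_j$ exposes
$x_i$:
\begin{equation}\label{eq:xi}
\Phi_{ji}y_j=x_i+\xi_{ji},\qquad\mbox{where}\qquad
\xi_{ji}=\sum_{k\in T_j\setminus\{i\}}\Phi_{ji}\Phi_{jk}x_k .
\end{equation}
We call $\xi_{ji}$ the {\em interference}. The proof shows that, over a limited
range, its exponential moments are at most those of a centered Gaussian of
variance $B\sigma_1^2$, where
\[
B=2(1+2\eta^{-1})Lv .
\]

\bigskip\centerline{\bf Averaging Decoder}
\begin{enumerate}
\item {\bf Coarse precision}:\ If $\mu^2>B$, output $\widehat{x}=0$.
\item {\bf Averaging}:\ Otherwise, let $R_i$ be the weight of column $i$, and
output
\begin{equation}\label{eq:avg}
\widehat{x}_i=\frac{1}{R_i}\sum_{j:\,i\in T_j}\Phi_{ji}y_j ,
\qquad i=1,\ldots,N,
\end{equation}
with $\widehat{x}_i=0$ when $R_i=0$.
\end{enumerate}

\subsection{Properties of the decoder}

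The estimate is linear in $y$ and takes $O(LM+N)$ operations. Step~1 is included
only so that the theorem covers every $\mu$. Since $B\ge4\gamma\ln(N)$, that step
is never used when $\mu$ and $\gamma$ are fixed and $N$ is large.

\section{Variations and enhancements}
\label{sec:variations}

The extensions in this section are not used in the proof of
Theorem~\ref{th:main}.

{\bf Independent entries}:\
Theorem~\ref{th:main} also holds when each entry of $\Phi$ is non-zero
independently with probability $p=L/N$, so that the row weight is $L$ only on
average, as in~\cite{WGR}. In the Appendix, let $T$ be the support of such a row.
Two lines change. In (\ref{eq:EZ}) we have
$E[Z(x)]\le(1+pv/2)^N\le e^{Lv/2}$, and before (\ref{eq:noise}) we take
$T'=T\setminus\{i\}$.

{\bf Constant column weight}:\
Baron et al.\ also consider fixing the weight of every column. In that case the
positions of the non-zeros need not be random at all.

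\begin{THEO}\label{th:regular}
Let $x$, $L$, and $M$ be as in Theorem~\ref{th:main}, and assume that
$S\ge N^{-(1+\gamma)/2}$. Let $\Phi$ have any fixed pattern of non-zeros with
constant row weight $L$ and constant column weight $R=LM/N$, filled with uniform
signs that are independent of each other and of $x$. Then the averages
(\ref{eq:avg}) satisfy $\|x-\widehat{x}\|_\infty<\mu\sigma_1$ with probability at
least $1-2N^{-\gamma}$.
\end{THEO}

\section{Discussion}
\label{sec:discussion}

A median protects an estimator against heavy-tailed interference. Under the
mixture Gaussian prior the interference has exponential moments of the right
size, and this protection is not needed. The argument also explains the factor
$1+2\eta^{-1}$ in (\ref{eq:M}): the first term pays for the typical energy of a
row, and the second for atypical signals.

Like the original theorem, our result concerns what the measurements determine.
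It says nothing about the convergence of the belief propagation decoder
of~\cite{BSB}, and we do not claim that averaging matches that decoder in
practice.

\appendix
\section*{Appendix}

{\bf Outline of proof of Theorem~\ref{th:main}}:\
We bound one statistic of the signal, deduce a moment bound for the interference,
and apply a Chernoff bound to the average. The case $\mu^2>B$ is handled last.

{\bf Notation}:\
Rescale so that $\sigma_1=1$, and put $\delta=N^{-\gamma}$, $p=L/N$, and
$a=v/S\ge1$. We may assume that $\delta<1/2$, and hence $N\ge2$, since otherwise
there is nothing to prove. The choice of $L$ gives $B=2Lv+4a\ln(K/\delta)$. This
identity and the hypothesis (\ref{eq:M}) read, respectively,
\begin{equation}\label{eq:params}
e^{B/4}=e^{Lv/2}(K/\delta)^a
\qquad\mbox{and}\qquad
Mp\mu^2/B\ge4\ln(N/\delta).
\end{equation}
In particular, $e^{B/4}\ge e^{Lv/2}/\delta$ and $B>4\ln(2)>2$.

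{\bf Bound on the signal}:\
A centered Gaussian $g$ of variance $s\le1$ has
$E[e^{g^2/4}]=(1-s/2)^{-1/2}\le1+s/2$. Averaging over the two states gives
\begin{equation}\label{eq:mgf}
E\big[e^{x_k^2/4}\big]\le1+v/2 .
\end{equation}
Let $T$ be a uniform $L$-subset of $\{1,\ldots,N\}$, and define
$Z(x)=E_T\big[e^{\|x_T\|^2/4}\big]$. The coefficients are independent, so
\begin{equation}\label{eq:EZ}
E[Z(x)]\le(1+v/2)^L\le e^{Lv/2}\le\delta e^{B/4}.
\end{equation}
By Markov's inequality, $Z(x)\le e^{B/4}$ with probability at least $1-\delta$.
In the next two steps we fix such an $x$ and an index $i$, so that only $\Phi$ is
random.

{\bf Bound on the interference}:\
Form $T'\subset T$ by deleting $i$ if $i\in T$, and a uniformly chosen element
otherwise. By symmetry, $T'$ is uniform among the $(L-1)$-subsets that avoid $i$.
This is also the law of $T_j\setminus\{i\}$ given $i\in T_j$. Given $T_j$, the
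products $\Phi_{ji}\Phi_{jk}$ in (\ref{eq:xi}) are independent uniform signs.
Hence, for $2\lambda^2\le1$,
\begin{equation}\label{eq:noise}
E\big[e^{\lambda\xi_{ji}}\,\big|\,i\in T_j\big]
=E\Big[\prod_{k\in T'}\cosh(\lambda x_k)\Big]
\le E_T\big[e^{\lambda^2\|x_T\|^2/2}\big]
\le Z(x)^{2\lambda^2}
\le e^{\lambda^2B/2},
\end{equation}
where we used $\cosh(u)\le e^{u^2/2}$ and then Jensen's inequality for the
concave function $z\mapsto z^{2\lambda^2}$.

{\bf Bound on the decoding error}:\
Suppose that $\mu^2\le B$, and take $\lambda=\mu/B$, so that
$2\lambda^2\le2/B<1$. Let $D_j=\xi_{ji}-\mu$ if $i\in T_j$, and $D_j=0$
otherwise. The $D_j$ are independent, and
$\sum_jD_j=R_i(\widehat{x}_i-x_i-\mu)$, even when $R_i=0$. Markov's inequality
and (\ref{eq:noise}) give
\begin{align*}
\Pr(\widehat{x}_i-x_i\ge\mu)
&\le\prod_{j=1}^M E\big[e^{\lambda D_j}\big]
\le\Big(1-p+p\,e^{-\mu^2/(2B)}\Big)^M\\
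&\le\exp\Big(-\frac{3Mp\mu^2}{8B}\Big)
\le\Big(\frac{\delta}{N}\Big)^{3/2}
\le\frac{\delta}{2N}.
\end{align*}
The second line uses, in order, $1-e^{-u}\ge3u/4$ for $0\le u\le1/2$, then
(\ref{eq:params}), and then $\delta/N<1/4$. Replacing $\xi_{ji}$ by $-\xi_{ji}$
bounds the lower tail in the same way. These $2N$ events have total probability
at most $\delta$. Adding the probability $\delta$ that $Z(x)>e^{B/4}$ proves the
theorem for $\mu^2\le B$.

{\bf Coarse precision}:\
Suppose that $\mu^2>B$, so that $\widehat{x}=0$. By (\ref{eq:params}),
Bernoulli's inequality, and $K/\delta\ge2$,
\[
e^{\mu^2/4}-1\ \ge\ (K/\delta)^a-1\ \ge\ a(K/\delta-1)\ \ge\
\frac{aK}{2\delta}\ =\ \frac{Nv}{2\delta}.
\]
By (\ref{eq:mgf}), the non-negative variable $e^{x_k^2/4}-1$ has mean at most
$v/2$. Markov's inequality gives $\Pr(|x_k|\ge\mu)\le\delta/N$, and a union bound
over $k$ completes the proof of Theorem~\ref{th:main}. \hfill$\Box$

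\bigskip
{\bf Proof of Theorem~\ref{th:regular}}:\
Keep the notation above, and put $t=\ln(N/\delta)$ and $\lambda=\sqrt{t/B}$. The
assumption on $S$ says that $\ln(K/\delta)\ge t/2$, so $B\ge2Lv+2t$. Therefore
$2\lambda^2\le1$ and $\lambda^2Lv\le t$. With sums running over the $R$ rows that
contain $i$, and expectations over both $x$ and the signs,
\[
E\Big[e^{\lambda\sqrt{R}(\widehat{x}_i-x_i)}\Big]
\le E\Big[\exp\Big(\frac{\lambda^2}{2R}\sum_j\|x_{T_j}\|^2\Big)\Big]
\le\frac1R\sum_jE\Big[e^{\lambda^2\|x_{T_j}\|^2/2}\Big]
\le e^{\lambda^2Lv}\le e^{t}.
\]
The first three steps use $\cosh(u)\le e^{u^2/2}$, convexity of the exponential,
and (\ref{eq:mgf}) with Jensen's inequality. Since $R=Mp$, (\ref{eq:params})
gives $\lambda\sqrt{R}\,\mu\ge2t$. Thus
$\Pr(\widehat{x}_i-x_i\ge\mu)\le e^{-t}=\delta/N$. The lower tail is symmetric,
and a union bound over the $2N$ events finishes the proof. \hfill$\Box$

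\begin{thebibliography}{10}

\bibitem{BSB}
D.~Baron, S.~Sarvotham, and R.~G. Baraniuk, ``Bayesian compressive sensing via
belief propagation,'' {\em IEEE Trans. Signal Process.}, vol.~58, no.~1,
pp.~269--280, 2010; arXiv:0812.4627.

\bibitem{CRT}
E.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact
signal reconstruction from highly incomplete frequency information,'' {\em IEEE
Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.

\bibitem{Donoho}
D.~Donoho, ``Compressed sensing,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~4,
pp.~1289--1306, 2006.

\bibitem{WGR}
W.~Wang, M.~Garofalakis, and K.~Ramchandran, ``Distributed sparse random
projections for refinable approximation,'' in {\em Proc. Int. Conf. Information
Processing in Sensor Networks (IPSN)}, 2007.

\bibitem{CCF}
M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding frequent items in data
streams,'' {\em Theor. Comput. Sci.}, vol.~312, no.~1, pp.~3--15, 2004.

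\bibitem{MP}
G.~T. Minton and E.~Price, ``Improved concentration bounds for Count-Sketch,'' in
{\em Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)}, 2014; arXiv:1207.5200.

\bibitem{SV}
K.~Schnass and P.~Vandergheynst, ``Average performance analysis for
thresholding,'' {\em IEEE Signal Process. Lett.}, vol.~14, no.~11, 2007.

\bibitem{AC}
N.~Ailon and B.~Chazelle, ``The fast Johnson--Lindenstrauss transform and
approximate nearest neighbors,'' {\em SIAM J. Comput.}, vol.~39, no.~1, 2009.

\bibitem{Matousek}
J.~Matou\v{s}ek, ``On variants of the Johnson--Lindenstrauss lemma,'' {\em Random
Structures \& Algorithms}, vol.~33, no.~2, 2008.

\bibitem{LZ}
P.~Li and C.-H. Zhang, ``Compressed sensing with very sparse Gaussian random
projections,'' arXiv:1408.2504, 2014.

\end{thebibliography}

\end{document}
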